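\documentclass[3p,11pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Flat}{Flat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\tau}}

\begin{document}

\begin{frontmatter}

\title{Rank bounds for flattenings of arbitrary size under the coalescent model, and their relationship to parsimony}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flattenings of the site pattern distribution are a standard tool for recognizing the edges of a phylogenetic tree. On a single binary gene tree with $\kappa$ states, a split with parsimony score $\ell$ has a flattening of rank $\kappa^\ell$. Under the coalescent model, Chifman and Kubatko showed that the valid split of four taxa has rank at most $\binom{\kappa+1}{2}$, which is the basis of SVDquartets. We ask what becomes of this number for larger splits. Write $d(k)=\binom{\kappa+k-1}{k}$. Without rate variation across sites, the flattening along a clade of $k$ taxa has rank at most $d(k)$. {\em We prove that, for every irreducible rate matrix, every population size and generic speciation times, a split with parsimony score $\ell$, with $k$ taxa on its smaller side and at least $2\ell-2$ on its larger side, has a flattening of rank at least $\kappa^{\ell-1}d(k-\ell+1)$.} This lower bound also holds with finitely many rate classes and invariable sites. Without rate variation it is attained for all $k\ge\ell\ge1$. It follows that, without rate variation and for generic speciation times, a split with at least two taxa on each side is an edge of the species tree exactly when the block matrix of all quartet flattenings across it has rank $\binom{\kappa+1}{2}$.
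\end{abstract}

\end{frontmatter}

\section{Introduction}

A sequence alignment can be summarized by the frequencies of its site patterns. Any division of the taxa into two groups arranges these frequencies into a matrix, called a {\itshape flattening}, whose rows record the states in one group and whose columns record the states in the other. When all sites evolve on one binary gene tree under a $\kappa$-state Markov process, the rank of this matrix is well understood. It is $\kappa$ when the division corresponds to an edge \cite{ar2006}. In general it is $\kappa^\ell$, where $\ell$ is the parsimony score of the division, as shown by Casanellas and Fern\'andez-S\'anchez (2011) \cite{cfs2011} and Snyman et al. (2023) \cite{sfb2023}. These facts support methods that test a proposed edge directly, however many taxa lie on its two sides \cite{eriksson2005,akr2017,sumner2017,stevenson2022}.

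Sites sampled from across a genome do not share a gene tree, and the variation caused by incomplete lineage sorting is described by the coalescent model. Chifman and Kubatko (2015) \cite{ck2015} proved that a rank condition survives for four species: the valid split has rank at most $\binom{\kappa+1}{2}$, and the other two splits generically have larger rank. This result underlies SVDquartets \cite{ck2014,wk2021}. Long and Kubatko (2019) \cite{lk2019} extended it to trees without a molecular clock. Allman et al. (2023) \cite{alr2023} extended it to a broad class of models defined by symmetries, and showed that the invalid splits generically have rank $\kappa^2$. All of these flattenings have two taxa on each side. We know of no corresponding theorem for larger splits under the coalescent.

Here, we ask what replaces $\binom{\kappa+1}{2}$ for a larger split, and whether parsimony still controls the rank. Put
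\[
d(k)=\binom{\kappa+k-1}{k}.
\]
Without rate variation, the flattening along a clade of $k$ taxa has rank at most $d(k)$ (Theorem \ref{thm:upper}). Our main result is the lower bound
\begin{equation}\label{eq:main}
\rank\Flat_{A|B}\ \ge\ \kappa^{\ell-1}\,d(k-\ell+1)
\end{equation}
for every split with parsimony score $\ell$, $|A|=k$ and $|B|\ge\max(k,2\ell-2)$ (Theorem \ref{thm:lower}). It holds for generic speciation times, with the irreducible rate matrix, the population size and any discrete rate variation fixed arbitrarily. Without rate variation it is sharp for all $k\ge\ell\ge1$. The values $\binom{\kappa+1}{2}$ and $\kappa^2$ are the cases $(k,\ell)=(2,1)$ and $(2,2)$. Together the two bounds characterize the edges of the species tree by a single rank condition, for generic speciation times and without rate variation (Corollary \ref{cor:splits}). For DNA, all quartet flattenings across an edge can be assembled into one block matrix, and this matrix still has rank at most 10.

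The upper bound expresses a familiar idea: the ancestors of a clade matter to the rest of the tree only through their allele counts. This idea drives the likelihood algorithms of RoyChoudhury et al. (2008) \cite{roy2008}, Bryant et al. (2012) \cite{bryant2012} and Kamm et al. (2017) \cite{kamm2017}, and we follow the last of these in using the Moran model. The lower bound needs a different method from the quartet case. There one can either compute an example \cite{ck2015} or pass to the limit with no incomplete lineage sorting \cite{alr2023}. That limit yields only $\kappa^\ell$, which may be less than the rank of a clade; for DNA with $k=3$ and $\ell=2$, it gives 16 against $d(3)=20$. We pass instead to the opposite limit, in which all speciation times are short. In this limit allele frequencies behave like Brownian motion, as in the classical approximation of Cavalli-Sforza and Edwards (1967) \cite{cse1967}, and we count the contribution to the rank at every order of the expansion.

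Sections \ref{sec:background}--\ref{sec:splits} describe the model and collect the algebraic facts that we need. Section \ref{sec:main} contains the main results, and Section \ref{sec:all} gives cases in which no genericity is required. We then describe a consistent score for splits and close with the questions that remain open.

\section{Background}\label{sec:background}

\subsection{The Coalescent Process}

Let $S$ be a rooted binary species tree on a set $\mathcal L$ of $n$ taxa. The leaves are at time zero and every node is older than its children, so the vector $\bt$ of speciation times ranges over an open convex cone in $\R^{n-1}$. For an edge $e$, let $t_e$ be its length and $C_e$ the set of taxa below it. The sets $C_e$ are the {\em clades}, and $e$ is {\em internal} if $|C_e|\ge2$.

One lineage is sampled from each taxon. Backward in time, each pair of lineages in the same population merges at rate $2/\theta$, where $\theta>0$. This continues in the population above the root until one lineage remains.

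\subsection{The Mutation Process}

Let $Q$ be an irreducible rate matrix on $\kappa\ge2$ states, with stationary distribution $\pi$. We do not assume time-reversibility. A state drawn from $\pi$ at the root of the gene tree evolves along its branches according to $Q$. We call this the {\em basic model}.

In the {\em model with rate variation}, a site is invariable with probability $\delta<1$. Otherwise it evolves according to $\rho_iQ$, with $i$ uniform on $\{1,\dots,m\}$ and $\rho_1,\dots,\rho_m>0$. This includes the basic model and the GTR+I+$\Gamma$ model of \cite{ck2015}.

A statement holds {\em for generic $\bt$} if, for each choice of all the other parameters, it holds outside the zero set of a nonzero real-analytic function of $\bt$. Such a zero set has Lebesgue measure zero.

\section{The Site Pattern Distribution as a Product of Operators}\label{sec:model}

Let $V=\R^\kappa$ be the space of functions of one state. For $C\subseteq\mathcal L$, the functions of the states at $C$ form the space $V^{\otimes C}$. We identify $\bigotimes_x v_x$ with the multilinear polynomial $\prod_x(v_x\cdot X_x)$ in vector variables $X_x\in\R^\kappa$, $x\in C$. If the $X_x$ are probability vectors, the value of this polynomial is the expectation of the function under independent draws from them.

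Write $|X|$ for the sum of the coordinates $X(1),\dots,X(\kappa)$, and set
\[
H=\{X:|X|=1\},\qquad H_0=\{X:|X|=0\}.
\]
Let $\Delta\subset H$ be the probability simplex and $\Delta^\circ$ its relative interior. Unless we say otherwise, variables range over $H$, and the gradient $\partial_x$ with respect to $X_x$ is taken in the directions $H_0$.

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ on $H$; it has dimension $d(k)$. Restriction to the diagonal,
\[
\overline f(X)=f(X,\dots,X),
\]
maps $V^{\otimes C}$ onto $\mathcal P_{|C|}$. It has the same kernel as the operator $\Av_C$ that averages over permutations of $C$. In particular, $\Av_C$ has rank $d(|C|)$ on $V^{\otimes C}$.

Let $Q_x$ denote $Q$ acting on factor $x$. For a site pattern $z$, let $z^{x\to y}$ be obtained by copying the state at $x$ to $y$. Define
\[
K_{xy}f(z)=\tfrac12 f(z^{x\to y})+\tfrac12 f(z^{y\to x})-f(z),
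\qquad
G_C=\sum_{x\in C}Q_x+\frac2\theta\sum_{\{x,y\}\subseteq C}K_{xy}.
\]
Thus $G_C$ generates a Moran model with one individual for each member of $C$.

These operators can be written as differential operators. Put $W(X)=\diag(X)-XX^T$. Since $v^TW(X)v$ is the variance of $v$ under $X$, the form $W(X)$ on $H_0^*=V/\{\text{constants}\}$ is positive semidefinite on $\Delta$ and positive definite on $\Delta^\circ$. Evaluating both sides on products $(v\cdot X_x)(w\cdot X_y)$ gives
\begin{equation}\label{eq:diff}
\begin{split}
Q_x&=(Q^TX_x)\cdot\partial_x,\\
K_{xy}&=\tfrac12\,\partial_x^T\bigl(W(X_x)+W(X_y)\bigr)\partial_y
+\tfrac12(X_x-X_y)\cdot(\partial_y-\partial_x).
\end{split}
\end{equation}
Here and below, $W$ is a matrix of coefficients and is not itself differentiated. Because $f\in V^{\otimes C}$ is affine in each variable, it follows that
\begin{equation}\label{eq:wf}
\overline{G_Cf}=L\overline f,
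\qquad\text{where}\quad
L=(Q^TX)\cdot\partial+\frac1\theta\,\partial^TW(X)\partial
\end{equation}
is the generator of the Wright--Fisher diffusion.

\begin{lem}\label{lem:moran}
There is a probability measure $\mu$ on $\Delta$, depending only on $Q$ and $\theta$, with the following properties.
\begin{enumerate}
\item In the basic model, every $F\in V^{\otimes\mathcal L}$ has expectation
\begin{equation}\label{eq:product}
\E F=\int\Bigl(\prod_e\exp(t_eG_{C_e})\,F\Bigr)(X,\dots,X)\,d\mu(X),
\end{equation}
where the factor for each edge stands to the left of the factors for the edges below it.
\item $\int Lp\,d\mu=0$ for every polynomial $p$.
\item No nonzero polynomial on $H$ vanishes $\mu$-almost everywhere on $\Delta^\circ$.
\end{enumerate}
\end{lem}

\begin{proof}
The distributions of states in samples from the root population are exchangeable and consistent under subsampling. By de Finetti's theorem, such a sample consists of independent draws from a random $X\in\Delta$. Let $\mu$ be the law of $X$.

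Fill $n$ slots, indexed by $\mathcal L$, with such a sample at the time of the root. Along each edge $e$, let the slots in $C_e$ evolve with generator $G_{C_e}$. The right side of (\ref{eq:product}) is the expectation of $F$ at the end of this process. Now trace the ancestry of the slots backward. Two lineages in the same population merge when one of their slots is copied to the other, which happens at rate $2/\theta$. Other copying events only move a lineage within its population. The lineages that reach the root occupy distinct slots, so their states form a sample from the root population. This is the basic model, which proves (1).

The same argument in a single population shows that the law of a sample is stationary for $G_C$. Together with (\ref{eq:wf}), this proves (2).

For (3), put $\chi=X(1)\cdots X(\kappa)$. The integral $\int\chi\,d\mu$ is the probability that $\kappa$ sampled lineages show the states $1,\dots,\kappa$. It is positive because $Q$ is irreducible, so $\mu(\Delta^\circ)>0$. Suppose that $p$ vanishes almost everywhere on $\Delta^\circ$. Then $q=\chi p$ vanishes almost everywhere on $\Delta$, and
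\[
0=\int L(q^2)\,d\mu=\frac2\theta\int(\partial q)^TW(X)\,\partial q\,d\mu .
\]
Hence $\chi\,\partial p=\partial q=0$ almost everywhere on $\Delta^\circ$. The polynomials that vanish almost everywhere on $\Delta^\circ$ are therefore closed under differentiation. They include no nonzero constant, so they include no nonzero polynomial.
\end{proof}

With rate variation, the expectation is an average of expressions (\ref{eq:product}), one for each rate. Invariable sites correspond to $Q=0$ and a measure supported on the vertices of $\Delta$. In this model we let $\mu$ denote the corresponding average of the measures, which still has property (3). In both models, the site pattern probabilities are analytic in $\bt$.

\section{Splits, Flattenings, Parsimony and Algebraic Background}\label{sec:splits}

\begin{defn}
Let $A$ and $B$ be disjoint nonempty sets of taxa. The {\bf flattening} $\Flat_{A|B}$ is the $\kappa^{|A|}\times\kappa^{|B|}$ matrix of joint probabilities of the states at $A$ and at $B$. For $k\le\min(|A|,|B|)$, the {\bf block flattening} $\Flat^{(k)}_{A|B}$ is the matrix with blocks $\Flat_{A'|B'}$, where $A'$ and $B'$ run over the $k$-element subsets of $A$ and $B$.
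\end{defn}

The flattening is the matrix of the bilinear form $\E[fg]$ on $V^{\otimes A}\times V^{\otimes B}$, so discarding taxa cannot increase its rank. The block flattening represents the restriction of this form to sums of functions of at most $k$ taxa on each side. For $k=1$ it has the same rank as the subflattening of Sumner (2017) \cite{sumner2017}.

\begin{defn}
The {\bf parsimony score} $\ell$ of $A|B$ is the least number of edges of $S$ whose deletion leaves no path from $A$ to $B$. If $A\cup B=\mathcal L$, we call $A|B$ a {\bf split}. A split is {\bf valid} if $\ell=1$, that is, if one of its sides is a clade.
\end{defn}

By Menger's theorem there are $\ell$ edge-disjoint paths from $A$ to $B$. Since $S$ is binary, these paths are also vertex-disjoint (see \cite{sfb2023}).

We will use the following construction twice. Take $h$ vertex-disjoint subtrees of $S$, each meeting both $A$ and $B$. Enlarge them, one adjacent vertex at a time, until they partition the vertices of $S$. Call the resulting subtrees {\em parts}. Each part contains at least two taxa, so the $h-1$ edges joining different parts are internal. Contracting each part to a node gives a {\em reduced tree} $R$, rooted at the part that contains the root of $S$. For an edge $e$ of $R$, the clade $C_e$ consists of the taxa in the parts below $e$.

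Next, let $U$ be a tensor product of symmetric powers $\Sym^aV$ with $a\ge1$, viewed as a space of multihomogeneous polynomials in several vector variables. One example is $V^{\otimes C}$. We say that $u\in U$ has {\em order at least $j$} if, on $H\times\dots\times H$, all its derivatives of order less than $j$ vanish at every diagonal point. Write $U_j$ for the subspace of such elements. It is zero for large $j$, so
\begin{equation}\label{eq:filtration}
\dim U=\sum_{j\ge0}\dim(U_j/U_{j+1}).
\end{equation}
The group $GL_\kappa$ acts on $U$ by simultaneous substitution in all the variables.

\begin{lem}\label{lem:order}
A $GL_\kappa$-equivariant linear map $U\to U'$ between two such spaces sends $U_j$ into $U'_j$.
\end{lem}

\begin{proof}
Fix $X\in H$. For $s\ne0$, let $\gamma_s\in GL_\kappa$ fix $X$ and multiply $H_0$ by $s$. On $H$ this is the dilation about $X$. The term of degree $i$ in the Taylor expansion of $u$ at $(X,\dots,X)$ is therefore the component of $u$ on which each $\gamma_s$ acts by $s^i$. An equivariant map respects these components.
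\end{proof}

The second fact is a standard application of Castelnuovo--Mumford regularity \cite[Section 1.8]{lazarsfeld2004}. We include the argument.

\begin{lem}\label{lem:koszul}
Let $q\ge2j$, and let $\sigma:\R^\kappa\to V^{\otimes j}$ be a homogeneous polynomial map of degree $q-j$. Suppose that contracting $\sigma(X)$ with $X$ in any one of its $j$ factors gives zero. Then $\sigma$ is a sum of terms
\[
p(X)\,\omega_1(X)\otimes\dots\otimes\omega_j(X),
\qquad
\omega_i(X)=(v_i\cdot X)w_i-(w_i\cdot X)v_i,
\]
where $v_i,w_i\in V$ and $p$ is homogeneous of degree $q-2j$.
\end{lem}

\begin{proof}
On $\mathbb P^{\kappa-1}$, let $\mathcal E$ be the kernel of the contraction $V\otimes\mathcal O(1)\to\mathcal O(2)$. The maps $\sigma$ in the statement are the sections of $\mathcal E^{\otimes j}(q-2j)$. The Koszul complex gives a finite resolution
\[
\cdots\to\Lambda^4V\otimes\mathcal O(-2)\to\Lambda^3V\otimes\mathcal O(-1)\to\Lambda^2V\otimes\mathcal O\to\mathcal E\to0,
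\]
in which $v_i\wedge w_i$ maps to $\omega_i$.

Call a vector bundle $\mathcal F$ regular if $\mathrm H^i(\mathcal F(-i))=0$ for all $i\ge1$. For such $\mathcal F$ and $i\ge0$, tensor the resolution with $\mathcal F(-i)$. Its $r$th term, $r\ge0$, becomes a sum of copies of $\mathcal F(-i-r)$, whose cohomology in degree $i+r$ vanishes when $i+r\ge1$. Break the resolution into short exact sequences. The cases $i\ge1$ then show that $\mathcal E\otimes\mathcal F$ is regular. The case $i=0$ shows that
\[
\Lambda^2V\otimes \mathrm H^0(\mathcal F)\to \mathrm H^0(\mathcal E\otimes\mathcal F)
\]
is onto. Apply this $j$ times, starting from the regular bundle $\mathcal O(q-2j)$.
\end{proof}

\section{Main Results}\label{sec:main}

We begin with the upper bounds.

\begin{thm}\label{thm:upper}
Let $A|B$ be a split. In the basic model, the following hold for every $\bt$.
\begin{enumerate}
\item If deleting a set $E$ of edges leaves no path from $A$ to $B$, then
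\[
\rank\Flat_{A|B}\le\prod_{e\in E}d(|C_e|).
\]
In particular, the rank is at most $d(|A|)$ when $A$ is a clade.
\item If $A|B$ is valid and $1\le k\le\min(|A|,|B|)$, then $\rank\Flat^{(k)}_{A|B}\le d(k)$.
\end{enumerate}
With rate variation, each bound holds after multiplying it by $m$ and adding $\kappa$.
\end{thm}

\begin{proof}
For each $e\in E$, insert $\Av_{C_e}$ immediately to the left of the factor for $e$ in (\ref{eq:product}). Every factor further to the left belongs to a clade that contains $C_e$ or is disjoint from it, and so commutes with $\Av_{C_e}$. The leftmost inserted operator can thus be moved to the front, where it has no effect on the diagonal. Repeating this shows that the insertions do not change $\E F$.

Write each $\Av_{C_e}$ as a sum of $d(|C_e|)$ operators of rank one on $V^{\otimes C_e}$, and expand. For $F=\bigotimes_xv_x$, each resulting term is a product with one factor for each component of $S-E$. That factor is multilinear in the $v_x$ of its component and does not depend on the others. No component meets both $A$ and $B$, so each term is a bilinear form of rank at most one. This proves (1).

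For (2), suppose that $A$ is a clade. For any clade $C$, let $T_C$ be the product of the factors in (\ref{eq:product}) with $C_e\subseteq C$. By the first paragraph, $\E[fg]$ depends on $f\in V^{\otimes A}$ only through $\Av_AT_Af$, and hence only through $\overline{T_Af}$. Mutation and copying both preserve the span of the functions of at most $k$ taxa. For $f$ in this span we therefore have $\overline{T_Af}\in\mathcal P_k$, which proves (2).

Finally, rank is subadditive, and invariable sites contribute a matrix of rank at most $\kappa$.
\end{proof}

The lower bounds require two more lemmas. For disjoint sets $A,B$ and an edge $e$, put
\[
\partial_e^A=\sum_{x\in A\cap C_e}\partial_x,
\qquad
\partial_e^B=\sum_{y\in B\cap C_e}\partial_y.
\]
Choose weights $\lambda_e\ge0$ on the internal edges. For $f\in V^{\otimes A}$ and $g\in V^{\otimes B}$, both of order at least $j$, define
\begin{equation}\label{eq:beta}
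\beta_j(f,g)=\frac1{j!}\int\Bigl[\Bigl(\sum_e\lambda_e\,(\partial_e^A)^TW(X)\,\partial_e^B\Bigr)^{j}fg\Bigr](X,\dots,X)\,d\mu(X).
\end{equation}
The first lemma shows that these forms contribute separately to the rank.

\begin{lem}\label{lem:limit}
For any weights $\lambda_e\ge0$, with or without rate variation,
\[
\rank\Flat_{A|B}\ge\sum_{j\ge0}\rank\beta_j
\qquad\text{for generic }\bt.
\]
\end{lem}

\begin{proof}
For each $j$, choose $\rank\beta_j$ functions of order at least $j$ on each side, such that the matrix of $\beta_j$ on them is nonsingular. These matrices remain nonsingular under a small change in the weights, so we may assume that every $\lambda_e$ is positive. Choose $\bt$ so that $t_e=\theta\lambda_e/2$ on all internal edges. This is possible if the root is old enough.

For $\varepsilon>0$, replace each chosen $f\in V^{\otimes A}$ by
\[
f^\varepsilon=\exp\Bigl(-\varepsilon\sum_e\lambda_e\sum_{\{x,x'\}\subseteq A\cap C_e}K_{xx'}\Bigr)f\ \in\ V^{\otimes A},
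\]
and define $g^\varepsilon\in V^{\otimes B}$ in the same way. Consider $\E[f^\varepsilon g^\varepsilon]$ at the speciation times $\varepsilon\bt$. By (\ref{eq:product}), the contribution of each rate class is obtained by applying a finite product $\prod_i\exp(\varepsilon Z_i)$ to $fg$ and integrating over the diagonal. By (\ref{eq:diff}), each $Z_i$ is a differential operator of order at most two with polynomial coefficients.

Add the second-order parts of the $Z_i$ at $(X,\dots,X)$. The pairs within $A$ and the pairs within $B$ cancel, by the definition of $f^\varepsilon$ and $g^\varepsilon$. Apart from terms that differentiate a variable outside $A\cup B$, and so annihilate $fg$, what remains is
\[
Z=\sum_e\lambda_e\,(\partial_e^A)^TW(X)\,\partial_e^B .
\]
This operator is the same for all rate classes. The coefficient of $\varepsilon^q$ in $\prod_i\exp(\varepsilon Z_i)$ has order at most $2q$. Since the highest-order parts of differential operators commute, its part of order $2q$ acts on $fg$ at $(X,\dots,X)$ as $Z^q/q!$.

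Now let $f$ and $g$ be chosen for the indices $j$ and $j'$. Then $fg$ has order at least $j+j'$, so the terms with $2q<j+j'$ vanish. When $2q=j+j'$, only $Z^q/q!$ contributes. It differentiates each of $f$ and $g$ exactly $q$ times, and so gives zero unless $j=j'$. All the operators act on the finite-dimensional space $V^{\otimes\mathcal L}$, so the remainders are uniform on $\Delta$. Consequently
\[
\lim_{\varepsilon\to0}\ \varepsilon^{-j/2}\varepsilon^{-j'/2}\,\E[f^\varepsilon g^\varepsilon]=
\begin{cases}\beta_j(f,g),&j=j',\\ 0,&j\ne j'.\end{cases}
\]
The limiting matrix is block diagonal and nonsingular. For small $\varepsilon$, some minor of $\Flat_{A|B}$ of the required size is therefore nonzero at $\varepsilon\bt$. This minor is analytic in the speciation times, which completes the proof.
\end{proof}

The second lemma produces the number in (\ref{eq:main}). Let $R$ be a reduced tree with $h$ nodes. For a set $J$ of edges of $R$ and $f\in V^{\otimes A}$, define
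\[
D_Jf(X)=\Bigl(\bigotimes_{e\in J}\partial_e^A\Bigr)f\,(X,\dots,X).
\]
This is a polynomial on $H$ with values in $(H_0^*)^{\otimes J}$. Let $r_j$ be the rank of the map $f\mapsto(D_Jf)_{|J|=j}$ on the functions of order at least $j$.

\begin{lem}\label{lem:count}
If $|A|=k$, then $\displaystyle\sum_{j=0}^{h-1}r_j\ge\kappa^{h-1}d(k-h+1)$.
\end{lem}

\begin{proof}
For the moment, let all variables and derivatives range over $\R^\kappa$. For $a,b\ge1$, define
\[
\phi:\Sym^aV\otimes\Sym^bV\to V\otimes\Sym^{a+b-1}V,
\qquad
(\phi u)(Y,X)=(Y\cdot\partial_1u)(X,X),
\]
where $\partial_1$ differentiates the first vector variable. For $v,w\in V$,
\begin{align*}
\phi(v^a\otimes v^{b-1}w)&=a\,v\otimes v^{a+b-2}w,\\
\phi(v^{a-1}w\otimes v^b)&=w\otimes v^{a+b-1}+(a-1)\,v\otimes v^{a+b-2}w .
\end{align*}
The image contains every $w\otimes v^{a+b-1}$, and these span, so $\phi$ is onto.

Given $f\in V^{\otimes A}$, set the variables within each part equal. This maps $V^{\otimes A}$ onto $\bigotimes_i\Sym^{a_i}V$, where $a_i\ge1$ is the number of taxa of $A$ in part $i$. Next choose a childless node of $R$, with edge $e$ above it. Apply $\phi$ to its variable and that of its parent, call the new linear variable $Y_e$, and merge the two nodes. After $h-1$ such steps we have a surjection
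\[
\Phi:V^{\otimes A}\to U=V^{\otimes(h-1)}\otimes\Sym^{k-h+1}V .
\]
It is $GL_\kappa$-equivariant. By complete reducibility, it has an equivariant right inverse $\Psi$.

We now restrict all variables to $H$. Euler's identity gives
\begin{equation}\label{eq:euler}
(\phi u)(Y,X)=a\,u(X,X)+(Y-X)\cdot\partial_1u(X,X),
\end{equation}
which involves only derivatives in the directions $H_0$. We claim that
\begin{equation}\label{eq:Phi}
\Phi f=\sum_J P_J\cdot D_Jf(X),
\end{equation}
where $P_J$ is a tensor-valued polynomial, independent of $f$ and homogeneous of degree $|J|$ in the differences $Y_e-X$.

To see this, follow the successive merges. At each stage we have a sum of terms $P_J\cdot(\bigotimes_{e\in J}\partial_e^A)f$, with merged variables set equal. Here $J$ is a set of edges already processed, and $P_J$ is homogeneous of degree $|J|$ in differences of the current variables. When a new edge $e$ is processed, all the parts below it have been merged. The derivative in (\ref{eq:euler}) either falls on $P_J$, which preserves the degree of the coefficient, or falls on $f$ as $\partial_e^A$, which adds $e$ to $J$ and raises the degree by one. This proves (\ref{eq:Phi}).

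Let $u\in U_j$. By Lemma \ref{lem:order}, $f=\Psi u$ has order at least $j$, so $D_Jf=0$ for $|J|<j$. If also $D_Jf=0$ whenever $|J|=j$, then (\ref{eq:Phi}) shows that $u=\Phi f\in U_{j+1}$. Hence $r_j\ge\dim(U_j/U_{j+1})$ for every $j$. Since $r_j=0$ for $j\ge h$, the result follows from (\ref{eq:filtration}).
\end{proof}

\begin{thm}\label{thm:lower}
Let $A$ and $B$ be disjoint sets of taxa with parsimony score $\ell$ and $1\le|A|=k\le|B|$. Fix an irreducible rate matrix $Q$ and $\theta>0$, with or without rate variation. The following hold for generic $\bt$.
\begin{enumerate}
\item If $1\le h\le\ell$ and $|B|\ge2h-2$, then
\[
\rank\Flat_{A|B}\ge\kappa^{h-1}\binom{\kappa+k-h}{\kappa-1}=\kappa^{h-1}d(k-h+1).
\]
In particular, \textup{(\ref{eq:main})} holds whenever $|B|\ge2\ell-2$.
\item If $S$ contains vertex-disjoint subtrees, the $i$th of which contains at least $k_i\ge1$ taxa from each of $A$ and $B$, then
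\[
\rank\Flat_{A|B}\ge\prod_id(k_i).
\]
In particular, the rank is at least $\kappa^\ell$.
\end{enumerate}
\end{thm}

\begin{proof}
For (1), form a reduced tree $R$ from $h$ vertex-disjoint paths joining $A$ to $B$. By Lemmas \ref{lem:limit} and \ref{lem:count}, it suffices to find weights for which $\rank\beta_j\ge r_j$ for all $j\le h-1$.

\medskip
\noindent{\bfseries Step 1: pairs of taxa.}
We claim that the edges of $R$ can be ordered $e_1,\dots,e_{h-1}$, and assigned disjoint pairs $\{y_e,y'_e\}\subseteq B$, so that the path in $R$ from $y_e$ to $y'_e$ contains $e$ and no later edge.

We use only that each node holds a taxon of $B$ and that $|B|\ge2h-2$. The claim is clear for $h\le2$. If $h\ge3$, then $|B|>h$, so some node holds two taxa of $B$. Let $e_1$ be an edge at that node, and form its pair from one taxon at each end. Remove this pair and contract $e_1$. Each of the remaining $h-1$ nodes still holds a taxon of $B$, and at least $2(h-1)-2$ such taxa remain. The claim follows by induction.

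Label each pair so that $y_e\in C_e$. Set $\lambda_{e_i}=N^i$, where $N$ is large, and give all other edges weight zero. For an edge $e$ of $R$, put
\[
\nabla_e=\sum_{e'}\lambda_{e'}\bigl(\mathbf 1[y_e\in C_{e'}]-\mathbf 1[y'_e\in C_{e'}]\bigr)\,\partial^A_{e'} .
\]
Only the edges on the path from $y_e$ to $y'_e$ contribute. By the choice of ordering,
\begin{equation}\label{eq:nabla}
\lambda_e^{-1}\nabla_e\to\partial_e^A\qquad\text{as }N\to\infty .
\end{equation}

\medskip
\noindent{\bfseries Step 2: functions on $B$.}
Let $f\in V^{\otimes A}$ have order at least $j$, and let $J$ be a set of $j$ edges of $R$. We construct $g_{J,f}\in V^{\otimes B}$, of order at least $j$, whose Taylor term of degree $j$ at $(X,\dots,X)$ is
\begin{equation}\label{eq:taylor}
D_Jf(X)\cdot\bigotimes_{e\in J}(\xi_{y_e}-\xi_{y'_e}),
\qquad \xi_y=X_y-X .
\end{equation}

Define $\sigma(X)\in V^{\otimes J}$ by the same formula as $D_Jf(X)$, but with variables and derivatives ranging over $\R^\kappa$. It is homogeneous of degree $k-j$. Near a diagonal point with $X\in H$, multilinearity gives
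\[
f\bigl((X_x)_x\bigr)=\prod_x|X_x|\;\cdot\;f\bigl((X_x/|X_x|)_x\bigr).
\]
Since $f$ has order at least $j$, its Taylor term of degree $j$ depends on displacements $\zeta_x\in\R^\kappa$ only through $\zeta_x-|\zeta_x|X$. Hence every contraction of $\sigma(X)$ with $X$ vanishes, first for $X\in H$ and then, by homogeneity, for all $X$.

We have $|B|\ge k$ and $|B|\ge2j$. Lemma \ref{lem:koszul}, with $q=|B|$, therefore expresses $|X|^{|B|-k}\sigma(X)$ as a sum of terms $p(X)\bigotimes_{e\in J}\omega_e(X)$. To such a term associate the multilinear polynomial
\[
\widetilde p\;\prod_{e\in J}\omega_e(X_{y'_e})\cdot X_{y_e},
\]
where $\widetilde p$ is multilinear in the remaining $|B|-2j$ variables and restricts to $p$ on the diagonal. Because $\omega_e(X)\cdot X=0$, the factor for $e$ equals $\omega_e(X_{y'_e})\cdot(X_{y_e}-X_{y'_e})$. The sum of these polynomials thus has order at least $j$ and Taylor term (\ref{eq:taylor}). We take it to be $g_{J,f}$.

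\medskip
\noindent{\bfseries Step 3: a Gram matrix.}
For commuting vectors $u_y$, applying $(\sum_yu_y\cdot\partial_y)^j/j!$ to a function gives its Taylor term of degree $j$ evaluated at $\xi_y=u_y$. In (\ref{eq:beta}) we have
\[
u_y=W(X)\sum_{e':\,y\in C_{e'}}\lambda_{e'}\partial^A_{e'},
\qquad\text{so that}\qquad
u_{y_e}-u_{y'_e}=W(X)\nabla_e .
\]
For any $f'\in V^{\otimes A}$ of order at least $j$, (\ref{eq:taylor}) now gives
\[
\beta_j(f',g_{J,f})=\int\Bigl[\Bigl(\bigotimes_{e\in J}\nabla_e\Bigr)f'(X,\dots,X)\Bigr]^T\,W(X)^{\otimes j}\,D_Jf(X)\,d\mu(X).
\]

Choose $f_1,\dots,f_{r_j}$ of order at least $j$ whose images $(D_Jf_i)_{|J|=j}$ are linearly independent, and put
\[
g_i=\sum_{|J|=j}\Bigl(\prod_{e\in J}\lambda_e^{-1}\Bigr)g_{J,f_i}.
\]
The functions $g_{J,f_i}$ do not depend on $N$. By (\ref{eq:nabla}),
\[
\lim_{N\to\infty}\beta_j(f_i,g_{i'})=\sum_{|J|=j}\int(D_Jf_i)^T\,W(X)^{\otimes j}\,D_Jf_{i'}\,d\mu .
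\]
This is a Gram matrix. It is positive definite by Lemma \ref{lem:moran}(3) and the positivity of $W$ on $\Delta^\circ$. For large $N$ we therefore have $\rank\beta_j\ge r_j$ for all $j\le h-1$, which proves (1).

\medskip
For (2), discard taxa until the $i$th subtree contains exactly $k_i$ taxa of each of $A$ and $B$, and no others remain. Form the reduced tree $R$ from these subtrees. Give its edges weight one and all other edges weight zero.

Let $U=\bigotimes_i\Sym^{k_i}V$, with one vector variable for each part. Each $u\in U$ has unique multilinear extensions $f_u\in V^{\otimes A}$ and $g_u\in V^{\otimes B}$ that are symmetric within parts. By Lemma \ref{lem:order}, both have order at least $j$ when $u\in U_j$. Let $\partial_e$ be the sum of the gradients for the parts below $e$. Then
\[
\beta_j(f_u,g_u)=\frac1{j!}\sum_{(e_1,\dots,e_j)}\int\bigl\|(\partial_{e_1}\otimes\dots\otimes\partial_{e_j})u\,(X,\dots,X)\bigr\|^2\,d\mu(X),
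\]
where the sum is over all $j$-tuples of edges of $R$ and the seminorm is defined by $W(X)^{\otimes j}$.

If this quantity is zero, Lemma \ref{lem:moran}(3) shows that all the derivatives in the sum vanish on the whole diagonal. The directions $\partial_e$, together with the directions along the diagonal, span all directions. Any $j$th derivative that involves a diagonal direction already vanishes there, because $u\in U_j$. Thus $u\in U_{j+1}$. It follows that $\rank\beta_j\ge\dim(U_j/U_{j+1})$, and Lemma \ref{lem:limit} and (\ref{eq:filtration}) give the bound $\dim U=\prod_id(k_i)$. Taking the subtrees to be $\ell$ disjoint paths gives $\kappa^\ell$.
\end{proof}

\begin{rem}
For $k=h=2$, the theorem says that an invalid quartet flattening has rank $\kappa^2$ for generic speciation times, whatever the values of the other parameters. In \textup{\cite{ck2015,alr2023}}, the rate matrix and population size also vary in the definition of genericity. The present statement applies, for example, to any fixed irreducible amino acid rate matrix.
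\end{rem}

We now combine the two theorems. The first consequence is that (\ref{eq:main}) cannot be improved.

\begin{cor}\label{cor:sharp}
Let $k\ge\ell\ge1$, and let $A|B$ be a split with parsimony score $\ell$ and $|B|\ge\max(k,2\ell-2)$. Suppose that $A$ consists of a clade of $k-\ell+1$ taxa and $\ell-1$ further taxa. In the basic model,
\[
\rank\Flat_{A|B}=\kappa^{\ell-1}d(k-\ell+1)\qquad\text{for generic }\bt.
\]
Such a tree and split exist for all the stated values of $k$, $\ell$ and $|B|$.
\end{cor}

\begin{proof}
Theorem \ref{thm:lower}(1) gives the lower bound. For the upper bound, apply Theorem \ref{thm:upper}(1) to the edge above the clade and the pendant edges of the further taxa. For existence, take sister clades $A_0\subseteq A$ and $B_0\subseteq B$ of sizes $k-\ell+1$ and $|B|-\ell+1$. Join their union to $\ell-1$ cherries, each with one taxon from each side.
\end{proof}

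For DNA, clades of sizes $2,3,4,5,6$ that contain at most half of the taxa thus have generic ranks $10,20,35,56,84$ in the basic model. Invalid splits with smaller sides of the same sizes have generic ranks at least $16,40,80,140,224$. The block flattening extends this separation to valid splits in which only the larger side is a clade.

\begin{cor}\label{cor:splits}
Let $A|B$ be a split and $2\le k\le\min(|A|,|B|)$. In the basic model, for generic $\bt$,
\[
\rank\Flat^{(k)}_{A|B}\quad
\begin{cases}
=d(k)&\text{if $A|B$ is valid},\\
\ge\kappa\,d(k-1)>d(k)&\text{otherwise.}
\end{cases}
\]
\end{cor}

\begin{proof}
For a valid split, combine Theorem \ref{thm:upper}(2) with Theorem \ref{thm:lower}(1), applied to any one block with $h=1$. For an invalid split, choose $k$-element sets $A'\subseteq A$ and $B'\subseteq B$ that contain the endpoints of two disjoint paths. Apply Theorem \ref{thm:lower}(1) to this block with $h=2$. Finally, $d(k)/d(k-1)=(\kappa+k-1)/k<\kappa$ for $k\ge2$.
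\end{proof}

The parsimony score itself can be read from the rate at which the rank grows.

\begin{cor}\label{cor:growth}
Fix a split of $S$ with parsimony score $\ell$. Replace every leaf by a binary subtree with $N$ leaves, all on the same side of the split as the original leaf. In the basic model on the enlarged tree, for generic speciation times,
\[
d(N)^\ell\le\rank\Flat_{A|B}\le d(nN)^\ell .
\]
The generic rank is therefore of order $N^{(\kappa-1)\ell}$ as $N\to\infty$.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:lower}(2) to $\ell$ disjoint paths of $S$, each taken with the two new subtrees at its ends. Apply Theorem \ref{thm:upper}(1) to $\ell$ edges of $S$ that separate the two sides.
\end{proof}

\section{Equal-Input Models and Ranks Without Genericity}\label{sec:all}

A rate matrix is {\em equal-input} if $Q_{ij}=c\,\pi_j$ for all $i\ne j$ and some $c>0$. This class contains JC69, F81 and every irreducible two-state matrix. We use the classical fact that the Wright--Fisher diffusion with such mutation is reversible \cite{griffiths1979,ek1981}. Precisely, its unique stationary distribution $\mu$ is Dirichlet with parameters $\theta c\,\pi_i$, and $\int pLq\,d\mu=\int qLp\,d\mu$ for all polynomials $p$ and $q$.

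The proof in \cite{ck2015} establishes positive definiteness of a principal submatrix of an invalid flattening at selected Jukes--Cantor parameters. Part (3) below shows that, on the symmetric tree, the whole matrix is always positive definite. The two-taxon analogue for reversible models appears in \cite{alr2019}.

\begin{thm}\label{thm:all}
The following hold for every $\bt$ and every $\theta>0$.
\begin{enumerate}
\item In the basic model with an equal-input rate matrix, every valid split satisfies
\[
\rank\Flat_{A|B}=d\bigl(\min(|A|,|B|)\bigr).
\]
\item In the same model on the tree $(a,(b,(c,d)))$, both invalid flattenings have rank $\kappa^2$.
\item On the tree $((a,b),(c,d))$, the matrices $\Flat_{ac|bd}$ and $\Flat_{ad|bc}$ are positive definite for every irreducible $Q$, with or without rate variation.
\end{enumerate}
\end{thm}

\begin{proof}
For a clade $C$ and $f\in V^{\otimes C}$, write $p_f=\overline{T_Cf}$. Since $T_C$ is invertible, $f\mapsto p_f$ maps onto $\mathcal P_{|C|}$. If $f'$ and $f''$ are functions on the two child clades of $C_e$, then (\ref{eq:wf}) gives
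\[
p_{f'f''}=\exp(t_eL)(p_{f'}p_{f''}).
\]
At the root, $\E[f'f'']=\int p_{f'}p_{f''}\,d\mu$. Note also that $\exp(tL)$ is invertible on each $\mathcal P_j$.

For (1), suppose that $B$ is a clade. Let $A_0,\dots,A_r$ be the clades that branch off the path from the root to $B$, in order. Let $t_1,\dots,t_r$ be the lengths of the edges between their attachment points. For $f=f_0\cdots f_r$ with $f_i\in V^{\otimes A_i}$, write $q_i=p_{f_i}$. By reversibility,
\begin{align*}
\E[fg]&=\int q_0\,e^{t_1L}\bigl(q_1\cdots e^{t_rL}(q_r\,p_g)\bigr)\,d\mu\\
&=\int q_r\,e^{t_rL}\bigl(\cdots q_1\,e^{t_1L}q_0\bigr)\;p_g\,d\mu .
\end{align*}
By induction on $r$, the polynomials multiplying $p_g$ in the last integral span $\mathcal P_{|A|}$. The rank is thus that of the $L^2(\mu)$ pairing between $\mathcal P_{|A|}$ and $\mathcal P_{|B|}$. By Lemma \ref{lem:moran}(3), it is the smaller of their dimensions.

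For a cherry, define the matrix $M(X)$ by $p_{v\otimes w}(X)=v^TM(X)w$. It is the joint distribution of the two taxa when the lineages at the top of the edge above them are drawn independently from $X$. Condition on the genealogy in that edge. If the lineages do not merge, the distribution has the form $zz^T$, because the two taxa have equal distances to the top. If they merge at time $s$, it has the form $(e^{sQ})^T\diag(z)\,e^{sQ}$, where $z$ is positive for $X\in\Delta^\circ$. Merging has positive probability. Hence $M(X)$ is positive semidefinite on $\Delta$ and positive definite on $\Delta^\circ$.

On the symmetric tree in the basic model,
\[
\Flat_{ac|bd}=\Flat_{ad|bc}=\int M_{ab}(X)\otimes M_{cd}(X)\,d\mu(X),
\]
which is positive definite. Averaging over rates preserves this, and invariable sites add a positive semidefinite matrix. This proves (3).

For (2), the computation in (1) gives
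\[
\E[f_af_bf_cf_d]=\int(e^{t_1L}p_{f_a})\;p_{f_b}\;f_c^TM_{cd}(X)f_d\;d\mu .
\]
Both $f_a\mapsto e^{t_1L}p_{f_a}$ and $f_b\mapsto p_{f_b}$ are isomorphisms from $V$ to $\mathcal P_1$. Up to invertible row and column operations, each invalid flattening is therefore $\int XX^T\otimes M_{cd}(X)\,d\mu$. This matrix is positive definite by Lemma \ref{lem:moran}(3).
\end{proof}

For equal-input models without rate variation, Theorems \ref{thm:lower} and \ref{thm:all} show that the ordinary flattening suffices to recognize edges. For generic $\bt$, a split is valid exactly when its rank is $d(\min(|A|,|B|))$.

\section{Species Tree Inference}

Corollary \ref{cor:splits} gives a coalescent counterpart of the split scores in \cite{eriksson2005,akr2017}. Consider independent DNA sites from the basic model and a split with at least two taxa on each side. Estimate $\Flat^{(2)}_{A|B}$ from the observed frequencies. This matrix has $16\binom{|A|}2$ rows and $16\binom{|B|}2$ columns, and each entry involves only four taxa. If $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ are its singular values, define
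\[
\mathit{SVD}(A|B)=\Bigl(\sum_{i>10}\hat\sigma_i^2\Bigr)^{1/2}.
\]
For four taxa this is the score of \cite{ck2014}. Singular values are continuous functions of a matrix. As the number of sites grows, the score therefore tends almost surely to zero for every valid split and, for generic $\bt$, to a positive limit for every invalid split.

The agglomerative method of Eriksson (2005) \cite{eriksson2005} is consequently consistent in the basic model, for generic $\bt$, when it uses this score. Start with one cluster for each taxon. While at least four clusters remain, merge the pair whose union has the smallest score. If every current cluster is a side of a valid split, then contracting the clusters leaves an unrooted binary tree. This tree has a cherry, so some union of two clusters is again a side of a valid split. With enough sites, every merge is thus correct. We have not studied the behavior of the score on finite samples.

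\section{Conclusions}

The quartet bound $\binom{\kappa+1}{2}$ is the second term of the sequence $d(k)$, which counts the possible allele counts in $k$ lineages. Without rate variation, $d(k)$ is the generic rank of the flattening along a clade of $k\le n/2$ taxa. For a split with parsimony score $\ell$, smaller side of size $k$ and larger side of size at least $2\ell-2$, the least possible generic rank in that model is $\kappa^{\ell-1}d(k-\ell+1)$.

Several questions remain. We expect (\ref{eq:main}) to hold when $|B|<2\ell-2$, but in that range we have proved only the weaker bounds of Theorem \ref{thm:lower}. We also have no exact formula for every split. In particular, outside the equal-input models, we have not determined the ordinary flattening rank of a valid split whose smaller side is not a clade. Finally, rate variation preserves our lower bounds but weakens the upper bounds, so Corollary \ref{cor:splits} is not claimed for the GTR+I+$\Gamma$ model. A test for large splits that tolerates rate variation as well as the quartet test does would be valuable.

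\end{document}
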